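# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR SMOOTH REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

In the linear model $Y=X\beta_0+e$, Cristóbal Cristóbal, Faraldo Roca and González Manteiga (1987) estimate $\beta_0$ by minimizing $\int(\hat\alpha_n(x)-x\beta)^2\hat f_n(x)\,dx$, where $\hat\alpha_n$ and $\hat f_n$ are nonparametric estimators built from a sequence $\delta_m$. We derive both parts of their main theorem from two elementary inequalities. The $\delta_m$ are symmetric, integrate to one, have windows of width $O(1/m)$, and are either nonnegative or bounded above by a constant times $m^p$. For i.i.d. observations with a design density, independent centered errors and finite second moments, the estimator is almost surely within $O(1/m)$ of least squares. It is therefore strongly consistent, and asymptotically normal if $\sqrt n/m\to0$. Bounded support and higher moments are not needed. An example shows that, for $\delta_m$ of variable sign, the upper bound cannot be replaced by a pointwise one.

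*AMS subject classifications.* Primary 62J05, 62G05.

*Key words and phrases.* Linear regression, nonparametric estimation, presmoothing, least squares.

## 1. Introduction and statement of the results.

Let $X$ be a random row vector in $R^p$ with density $f$, and let $Y=X\beta_0+e$, where the error $e$ is independent of $X$ and has mean $0$ and variance $\sigma^2<\infty$. Given independent copies $(X_i,Y_i)$ of $(X,Y)$, put

$$S_n=\frac1n\sum_{i=1}^nX_i^tX_i,\qquad T_n=\frac1n\sum_{i=1}^nX_i^tY_i,$$

so that the least-squares estimator is $\beta_n^*=S_n^{-1}T_n$.

One may instead smooth the data before fitting. Choose measurable functions $\delta_m\colon R^p\times R^p\to R$, with $m=m(n)\to\infty$, and set

$$\hat f_n(x)=\frac1n\sum_{i=1}^n\delta_m(x,X_i),\qquad \hat\alpha_n(x)=\frac{\sum_{i=1}^nY_i\,\delta_m(x,X_i)}{\sum_{i=1}^n\delta_m(x,X_i)}\qquad(0/0=0).$$

The smooth regression estimator of Cristóbal Cristóbal, Faraldo Roca and González Manteiga (1987), hereafter CFG, minimizes

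$$\hat\psi(\beta)=\int(\hat\alpha_n(x)-x\beta)^2\hat f_n(x)\,dx=\hat\psi(0)-2\beta^t\hat T_n+\beta^t\hat S_n\beta,\tag{1.1}$$

where the second form comes from expanding the square, and

$$\hat S_n=\frac1n\sum_{i=1}^n\int x^tx\,\delta_m(x,X_i)\,dx,\qquad \hat T_n=\frac1n\sum_{i=1}^nY_i\int x^t\,\delta_m(x,X_i)\,dx.\tag{1.2}$$

When $\hat S_n$ is positive definite, the unique minimizer is

$$\hat\beta_n=\hat S_n^{-1}\hat T_n.\tag{1.3}$$

The integrals in (1.2) are finite under the conditions below. So is (1.1) when $\delta_m\ge0$, because then $|\hat\alpha_n|\le\max_i|Y_i|$. For $\delta_m$ of variable sign the constant term $\hat\psi(0)$ need not exist, so we work with (1.3), as CFG do in their proofs. It gives the minimizer whenever $\hat\psi$ is finite and $\hat S_n$ is positive definite. The values assigned to $\hat\beta_n$ and $\beta_n^*$ when their matrices are not positive definite will not matter.

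Faraldo Roca and González Manteiga (1985) studied this estimator for $p=1$. The main result of CFG, their Theorem 1.4, treats general $p$ when $f$ has bounded support. It gives strong consistency if $E[Y^4]<\infty$, and asymptotic normality if $\sqrt n/m\to0$ and $E[|Y|^{2+\gamma}]<\infty$ for some $\gamma>0$. Their proof of consistency shows that a smoothed empirical distribution converges in a Mallows metric. It uses lemmas from bootstrap theory, a multivariate Glivenko–Cantelli theorem, integration by parts and Bennett's inequality. For normality they refer to the argument for $p=1$. Later work on smoothing before least squares includes Stute and González Manteiga (1990), Janssen, Swanepoel and Veraverbeke (2001) and Aerts, Hens and Simonoff (2010), but we know of no other proof of the CFG theorem in its full generality.

We prove the following stronger form of it. The only results quoted are the strong law of large numbers, the central limit theorem for i.i.d. vectors and Slutsky's lemma.

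**THEOREM 1.4.** *In the model above, suppose that $E[\|X\|^2]<\infty$, put $\Sigma=E[X^tX]$, and assume that*

(i) *either all the $\delta_m$ are nonnegative, or $\sup_{x,u}\delta_m(x,u)=O(m^p)$;*

(ii) *$\delta_m(x,u)=\delta_m(u,x)$ for all $x$ and $u$;*

(iii) *for every $x$, $\int\delta_m(x,u)\,du=1$ and $\delta_m(x,u)=0$ whenever $\|x-u\|>c\varepsilon(n)$, where $c>0$, $0<\varepsilon(n)\to0$ and $m=O(1/\varepsilon(n))$.*

*Then, almost surely, $\hat S_n$ is positive definite for all large $n$ and $\hat\beta_n-\beta_n^*=O(1/m)$. Moreover,*

(a) *$\hat\beta_n\to\beta_0$ a.s.;*

(b) *if $\sqrt n/m\to0$, then $\sqrt n(\hat\beta_n-\beta_0)\to N_p(0,\sigma^2\Sigma^{-1})$ in distribution.*

Conditions (ii) and (iii) are those of CFG. In place of (i) they require $\sup_u\delta_m(x,u)=O(m^p)$ for all $x$. They state no sign condition, although their proof treats the smoothed distribution as a probability measure. If the $\delta_m$ are nonnegative, our theorem does not need their bound at all. If the $\delta_m$ change sign, we read the bound as uniform in $x$. The only remaining reading allows both variable sign and a constant depending on $x$, and under it the conclusions are false.

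**PROPOSITION 1.5.** *For $p=1$ and $m=n$, there are a model with bounded $(X,Y)$ and functions $\delta_m$ of variable sign, satisfying* (ii), (iii) *and $\sup_u\delta_m(x,u)=O(m)$ for each fixed $x$, such that $\hat\psi$ is always finite but $\hat\beta_n$ does not converge to $\beta_0$ in probability.*

This proposition only explains the form of (i), and is not used in proving the theorem.

The proof of the theorem rests on the fact that smoothing moves each $X_i$ by $O(1/m)$, and hence changes the two averages $S_n$ and $T_n$ by $O(1/m)$. Convergence of the smoothed distribution is never needed, and the same estimate serves for both (a) and (b).

The closest precedent is the proof of Theorem 1.5 of CFG, where (1.2) is evaluated exactly for symmetric product kernels in order to obtain ridge estimators. We replace that evaluation by inequalities valid for the whole class. The idea of reducing (b) to least squares is also stated in CFG; we have not seen the details for $p=1$ to which they refer. Transferring the smoothing from the empirical measure to the integrand is a standard device for smoothed empirical processes [Yukich (1992), van der Vaart (1994)].

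## 2. Proofs.

Vectors and matrices carry the Euclidean norm, so that $\|a^tb\|=\|a\|\,\|b\|$ for row vectors $a$ and $b$.

**PROOF OF THEOREM 1.4.** Put $h=c\varepsilon(n)$, so that $h=O(1/m)$. By (ii) and (iii), the function $\delta_m(\cdot,u)$ has integral $1$ and vanishes outside the ball $\|x-u\|\le h$. There is also a constant $L$ such that

$$\int|\delta_m(x,u)|\,dx\le L\qquad\text{for all $u$ and all large $n$.}$$

Indeed, if $\delta_m\ge0$, take $L=1$. If $\delta_m\le Cm^p$ with $C>0$, then $|\delta_m|\le2Cm^p-\delta_m$, and integration over the ball gives the bound $2C(2mh)^p=O(1)$.

On the same ball,

$$\|x^tx-u^tu\|=\|(x-u)^tx+u^t(x-u)\|\le h(2\|u\|+h).$$

Hence, for all large $n$,

$$\|\hat S_n-S_n\|=\Big\|\frac1n\sum_{i=1}^n\int(x^tx-X_i^tX_i)\,\delta_m(x,X_i)\,dx\Big\|\le\frac{Lh}{n}\sum_{i=1}^n(2\|X_i\|+h),\tag{2.1}$$

$$\|\hat T_n-T_n\|=\Big\|\frac1n\sum_{i=1}^nY_i\int(x-X_i)^t\,\delta_m(x,X_i)\,dx\Big\|\le\frac{Lh}{n}\sum_{i=1}^n|Y_i|.\tag{2.2}$$

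By the strong law, both right-hand sides are $O(1/m)$ a.s.

(a) The strong law also gives $S_n\to\Sigma$ and $T_n\to E[X^tY]=\Sigma\beta_0$ a.s. By (2.1) and (2.2), $\hat S_n$ and $\hat T_n$ have the same limits. Since $X$ has a density, $v^t\Sigma v=E[(Xv)^2]>0$ for every $v\ne0$. Thus, almost surely, $S_n$ and $\hat S_n$ are eventually positive definite, and both $\beta_n^*$ and $\hat\beta_n$ converge to $\Sigma^{-1}\Sigma\beta_0=\beta_0$.

(b) Once both matrices are positive definite we have $T_n=S_n\beta_n^*$, so (2.1) and (2.2) give

$$\hat\beta_n-\beta_n^*=\hat S_n^{-1}\big[(\hat T_n-T_n)-(\hat S_n-S_n)\beta_n^*\big]=O(1/m)\quad\text{a.s.}$$

Writing $e_i=Y_i-X_i\beta_0$, we obtain

$$\sqrt n(\hat\beta_n-\beta_0)=S_n^{-1}\frac1{\sqrt n}\sum_{i=1}^nX_i^te_i+O\Big(\frac{\sqrt n}{m}\Big)\quad\text{a.s.}$$

The vectors $X_i^te_i$ are i.i.d. with mean $0$ and covariance matrix $\sigma^2\Sigma$. If $\sqrt n/m\to0$, the central limit theorem and Slutsky's lemma yield the limit $N_p(0,\sigma^2\Sigma^{-1})$. □

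**PROOF OF PROPOSITION 1.5.** Let $X$ be uniform on $(0,1)$, let $e=\pm1$ with equal probabilities, and let $\beta_0=1$. Let $g$ equal $1,-2,1$ on the intervals $(0,1),(1,2),(2,3)$, respectively, and $0$ elsewhere. Then

$$\int g(t)\,dt=\int tg(t)\,dt=0,\qquad\int t^2g(t)\,dt=2.$$

With $m=n$, define

$$\delta_n(x,u)=\frac n6\,I_{\{|x-u|\le3/n\}}+n^5g(nx)g(nu).$$

Conditions (ii) and (iii) hold with $c=3$ and $\varepsilon(n)=1/n$. For fixed $x$ and all large $n$ we have $g(nx)=0$, and so $\sup_u\delta_n(x,u)=n/6$.

To see that $\hat\psi$ is finite, write $n\hat f_n(x)=nj/6+n^5k$, where $k$ is an integer and $j\le n$ counts the $X_i$ within $3/n$ of $x$. Since $nj/6<n^5$, this vanishes only if $j=0$, in which case every $\delta_n(x,X_i)$ is $0$. Hence $\hat\alpha_n$ is defined everywhere. Both it and $\hat f_n$ take finitely many values and have bounded support, so $\hat\psi$ is finite.

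Evaluating (1.2) gives

$$\hat T_n=T_n\in[-2,2],\qquad \hat S_n=S_n+\frac3{n^2}+2n\sum_{i=1}^ng(nX_i).$$

For $n>3$, consider the event that one $X_i$ lies in $(0,1/n)$ and all the others exceed $3/n$. Its probability is $(1-3/n)^{n-1}$, which tends to $\exp(-3)>0$. On this event $\hat S_n\ge2n$, so that $|\hat\beta_n|\le1/n$, whereas $\beta_0=1$. □
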